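\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\vf}{\varphi}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bL}{\mathbb{L}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\sT}{\mathscr{T}}
\newcommand{\sY}{\mathscr{Y}}
\newcommand{\fd}{\mathfrak{d}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Sharp Worst-Case Dependence of Neutral Backward Stochastic
Equations on a Shift of Distributed Anticipation}
\author{Claude}
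\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much the solution of a neutral backward stochastic
functional differential equation can change when its anticipation
window is shifted by $h$. The neutral functional is a contraction in
$\bL^2$ of a measure on $[0,\delta]$ with density proportional to
$u^{a-1}$, $a\geq1$. It is $1/2$-H\"older in time and independent of
$Z$. The drift is Lipschitz and does not anticipate $Z$, and the
terminal path is a martingale. The largest mean square change, over
all dimensions and all data with fixed bounds, is
$h\exp\{(A+o(1))\log^{2/(a+2)}(1/h)\}$ with an explicit constant $A$.
For the uniform measure, horizon $T$ and contraction constant
$\sqrt\kappa$, the power is $2/3$ and
$A=3(\kappa T/\pi^2\delta)^{1/3}$. Deterministic functionals attain
this rate in a dimension depending on $h$. In dimension one, the same
power is attained by random functionals that need not be adapted, and
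adapted ones attain at least the power $1/(a+1)$. Thus the estimate of
order $h$, given by Wei for point anticipation under an extra
hypothesis, does not extend to this class, even with the loss of a
power of $\log(1/h)$.
\end{abstract}

\textbf{Keywords}: Neutral backward stochastic functional differential
equations, anticipation time, modulus of continuity, optional
projection, Lipschitz extension

\textbf{Mathematical Subject Classification (2020)}: 60H10, 60H20,
34K40

\section{Introduction}
Five parameters are fixed once and for all: $T,\delta,K>0$,
$\kappa\in(0,1)$ and $a\geq1$. We work with a $d$-dimensional Brownian
motion $W$ on $(\Omega,\sF,\bP)$ and its augmented filtration
$\{\sF_t\}_{t\geq0}$. We take $\sF=\sF_\infty$ and write
$E_t=E[\,\cdot\,|\sF_t]$. The future segment of a path $y$ is
$y_t(u):=y(t+u)$, $u\in[0,\delta]$. It is measured in the norm
$\|\cdot\|_\lambda$ of $\bL^2(\lambda;\bR^n)$, where $\lambda$ is the
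probability measure
$$\lambda(du):=a\delta^{-a}u^{a-1}\,du,\qquad u\in[0,\delta].$$
The basic case is $a=1$, the uniform measure.

For $h\in[0,1]$, consider the equation whose anticipation window is
$[t+h,t+h+\delta]$:
\begin{equation}\label{equ}
\left\{
\begin{aligned}
&-d\big[Y(t)-E_tJ(t,Y_{t+h})\big]
 =E_t\big[F(t,Y(t),Z(t),Y_{t+h})\big]dt-Z(t)\,dW(t),\quad t\in[0,T];\\
&Y(t)=E_t\xi,\qquad t\geq T.
\end{aligned}
\right.
\end{equation}
Denoting its solution by $(Y^h,Z^h)$, we ask for the size of
$$D(h):=E\Big[\sup_{0\leq t\leq T}|Y^h(t)-Y^0(t)|^2
+\int_0^T|Z^h(t)-Z^0(t)|^2\,dt\Big].$$

If $J=0$ and $F$ ignores its last argument, \eqref{equ} is the backward
equation of Pardoux and Peng \cite{PP}, and $D(h)=0$. If only $J=0$, it
is an anticipated equation of the kind studied by Peng and Yang
\cite{PY}. For point anticipation, their Proposition 4.5 bounds the
squared change of $Y$ by a multiple of the change of the anticipation
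time. It assumes that the drift is Lipschitz with respect to the
conditional mean of the future value.

Equations with $J\neq0$ are the neutral backward stochastic functional
differential equations (NBSFDEs) of Wei \cite{Wei}; see \cite{Wei2} for
a Volterra version. The existence theorem of \cite{Wei} allows path
functionals. Dependence on the anticipation time, however, is treated
there only for point anticipation, and again under a Lipschitz
condition in the conditional mean \cite[Proposition 2.3]{Wei}. For a
martingale terminal path and a neutral term which is $1/2$-H\"older in
time, the main estimate of that proposition reads $D(h)\leq Ch$.

Among related results, Luo and Tangpi \cite{LT} prove convergence under
perturbation of the delay measure for backward equations with delayed
generators. Shikhman \cite{Sh} obtains a sharp modulus of the form
$r\sqrt{\log(e/r)}$ for deterministic parabolic equations with a
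perturbed delay measure. For NBSFDEs we know of no earlier rate for
general path functionals, and of no lower bound.

We show that the order $h$ is false for path functionals, and we find
the correct one. Put
\begin{equation}\label{const}
\begin{gathered}
L:=\log\frac1h,\qquad \alpha:=\frac{a}{a+2},\qquad
\gamma:=\frac{2}{a+2},\qquad
\vartheta:=\kappa\Big(\frac T\delta\Big)^a,\\
A:=(a+2)\Big(\frac{\Gamma(a+1)\,\vartheta}{\pi^2a^a}\Big)^{1/(a+2)}.
\end{gathered}
\end{equation}
Let $D^*(h)$ be the supremum of $D(h)$ over all dimensions $n$ and all
data satisfying $(H1)$--$(H3)$ of Section 2. These assumptions say that
$J$ is $\sqrt\kappa$-Lipschitz in the path and $1/2$-H\"older in time,
that $F$ is Lipschitz, and that the remaining bounds are at most $K$.
Our main result is
\begin{equation}\label{main}
D^*(h)=h\exp\big\{(A+o(1))L^\gamma\big\},\qquad h\to0.
\end{equation}
For the uniform measure this becomes
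$$D^*(h)=h\exp\Big\{(3+o(1))
\Big(\frac{\kappa T}{\pi^2\delta}\Big)^{1/3}\log^{2/3}\frac1h\Big\}.$$
The lower bound uses $F=0$, a bounded $\xi$ and a deterministic $J$, in
a dimension depending on $h$. For $n=1$ we obtain the same power
$\gamma$, without the exact constant, from a random $J$ which need not
be adapted. We also construct a single scalar equation, with adapted
$J$, for which $D(h)/h$ is not bounded by any power of $L$.

Heuristically, the loss arises as follows. Conditioning a $1/2$-H\"older
process on the present can multiply its squared modulus by $M^2$ over
$M$ dyadic scales. This is the familiar logarithm of triangular
truncation; see Kwapie\'n and Pe{\l}czy\'nski \cite{KP}. The neutral
term feeds the result back into the equation without integrating it in
time. If this happens $N$ times, each pass has about $L/N$ scales at its
disposal and is damped by a factor of about $\vartheta N^{-a}$. Gain
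and damping balance when $N^{a+2}\approx\vartheta L^2$.

Section 2 reduces $D(h)$ to the time regularity of $Y^0$. The upper and
lower bounds in \eqref{main} are proved in Sections 3 and 4,
respectively. Section 5 deals with scalar equations.

\section{Well-posedness and a Stability Estimate}
This section contains the assumptions and the basic estimates, with
constants that are independent of the dimension.

Write $\|\cdot\|$ for the norm of $\bL^2(dt\times d\bP)$ and
$\|\cdot\|_2$ for that of $\bL^2(dt)$, and set
$\Delta_rX:=X(\cdot+r)-X$. For a process $X$, the symbol $E_tX(t)$
stands for its optional projection. Unless we say otherwise, $C$ and
$c$ are positive constants depending only on the five fixed parameters.

Let $\xi$ be an $\bR^n$-valued random variable, and let
$J(t,\omega,\vf)$ and $F(t,\omega,y,z,\vf)$ be jointly measurable
$\bR^n$-valued maps, where $t\in[0,T]$, $y\in\bR^n$,
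$z\in\bR^{n\times d}$ and $\vf\in\bL^2(\lambda;\bR^n)$. We assume the
following, for all values of the arguments.

\medskip
$(H1)$ $|J(t,\vf)-J(s,\psi)|\leq\sqrt\kappa\,\|\vf-\psi\|_\lambda+K|t-s|^{1/2}$.

\smallskip
$(H2)$ $|F(t,y,z,\vf)-F(t,y',z',\psi)|\leq
K\big(|y-y'|+|z-z'|+\|\vf-\psi\|_\lambda\big)$.

\smallskip
$(H3)$ $E\big[|\xi|^2+|J(0,0)|^2+\int_0^T|F(t,0,0,0)|^2dt\big]\leq K^2$.

\begin{rmk}\label{scale}
(i) Call $J$ \emph{adapted} if $J(\cdot,\vf)$ is progressively
measurable for each $\vf$. This is required in \cite{Wei}. We do not
require it, since $E_tJ$ is adapted in any case. By Jensen's
inequality, the neutral term of \eqref{equ} satisfies the contraction
hypothesis of \cite{Wei} with the same $\kappa$ and with the translate
of $\lambda$ by $h$.

(ii) If $F=0$, replacing $(J,\xi)$ by
$(\theta J(t,\cdot/\theta),\theta\xi)$ multiplies the solutions and $K$
by $\theta$ and preserves $\kappa$. In the examples it is therefore
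enough to verify $(H1)$ and $(H3)$ with some constant, independent of
$h$, in place of $K$.
\end{rmk}

\begin{defn}
A solution of \eqref{equ} is a progressively measurable pair $(Y,Z)$
which satisfies \eqref{equ} in integrated form and for which
$E[\sup_{t\leq T}|Y(t)|^2+\int_0^T|Z(t)|^2dt]$ is finite.
\end{defn}

\begin{prop}\label{stab}
Assume $(H1)$--$(H3)$. For each $h\in[0,1]$, equation \eqref{equ} has a
unique solution, and $E[\sup_{t\leq T}|Y^h(t)|^2]+\|Z^h\|^2\leq C$.
Moreover,
\begin{equation}\label{theta}
D(h)\leq C\,E[\Theta^2],\qquad\text{where}\quad
\Theta^2:=\int_0^\infty|\Delta_hY^0(t)|^2\,dt.
\end{equation}
\end{prop}

\begin{proof}
\textbf{Step 1}. We use the fixed point map of
\cite[Theorem 2.1]{Wei}, in an integral norm. Given a progressively
measurable square integrable pair $(y,z)$ on $[0,T]$, set
$y(t):=E_t\xi$ for $t>T$, and
$$G(t):=E_tJ(t,y_{t+h}),\qquad f(t):=E_tF(t,y(t),z(t),y_{t+h}).$$
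Let $(U,Z)$ solve $-dU=f\,dt-Z\,dW$ with $U(T)=E_T\xi-G(T)$, and put
$\Psi^h(y,z):=(U+G,Z)$. Note that $G(T)$ does not depend on $(y,z)$.

Let $\|y\|_{(b)}^2:=E\int_0^Te^{bt}|y(t)|^2dt$, and let a bar denote
the difference of the quantities belonging to two inputs. Fubini's
theorem and It\^o's formula give
\begin{gather*}
\|\bar G\|_{(b)}\leq\sqrt\kappa\,\|\bar y\|_{(b)},\qquad
\|\bar f\|_{(b)}\leq2K\big(\|\bar y\|_{(b)}+\|\bar z\|_{(b)}\big),\\
\frac b2\|\bar U\|_{(b)}^2+\|\bar Z\|_{(b)}^2\leq\frac2b\|\bar f\|_{(b)}^2.
\end{gather*}
For a large $b=b(\kappa,K)$, the map $\Psi^h$ is thus a contraction for
$\|y\|_{(b)}+\|z\|_{(b)}$, with constant $(1+\sqrt\kappa)/2$. Its fixed
point has norm at most $C\|\Psi^h(0,0)\|\leq C$. Since the density of
$\lambda$ is at most $a/\delta$,
$$\sup_t\|Y^h_{t+h}\|_\lambda^2\leq\frac a\delta\int_0^T|Y^h(t)|^2dt
+\sup_t|E_t\xi|^2.$$
Doob's inequality, applied to $G$ and to
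$U(t)=E_t[U(T)+\int_t^Tf\,ds]$, now bounds $E\sup_t|Y^h(t)|^2$.

\textbf{Step 2}. For all $t$ we have
$\|Y^0_{t+h}-Y^0_t\|_\lambda\leq C\Theta$. When $\Psi^0$ is replaced by
$\Psi^h$ at the input $(Y^0,Z^0)$, both $G(t)$ and $f(t)$ therefore
change by at most $CE_t\Theta$, and the output changes in norm by at
most $C(E\Theta^2)^{1/2}$. As $\Psi^h$ is a contraction,
$$\|Y^h-Y^0\|^2+\|Z^h-Z^0\|^2\leq CE[\Theta^2].$$
The neutral terms of the two solutions differ at time $t$ by at most
$CE_t[\Theta+\|Y^h-Y^0\|_2]$. Another application of Doob's inequality
to $G$ and $U$ yields \eqref{theta}.
\end{proof}

\begin{rmk}
Some regularity of $\lambda$ is needed for any uniform rate. Replace
$\lambda$ by the point mass at $\delta$, and let $n=d=1$,
$\delta+h\leq T\leq2\delta$, $F=0$,
$J(t,\vf)=\sqrt\kappa\,|\vf(\delta)|$ and
$\xi=h^{-1/2}(W(\delta+h)-W(\delta))$. Both solutions equal $E_t\xi$
for $t\geq\delta$. Hence
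$Y^h(0)-Y^0(0)=\sqrt\kappa\,E|\xi|=\sqrt{2\kappa/\pi}$, however small
$h$ is.
\end{rmk}

\section{The Upper Bound}
We now estimate $\Theta$ by means of a fractional Sobolev norm whose
order tends to $1/2$ as $h\to0$.

For $0<s<1/2$ and $X\in\bL^2(\bR\times\Omega;\bR^n)$, define
$$[X]_s^2:=\int_0^\infty\|\Delta_rX\|^2\,\frac{dr}{r^{1+2s}},\qquad
\Pi X(t):=E_tX(t),$$
where $E_t:=E$ for $t<0$. Averaging
$\|\Delta_hX\|^2\leq2\|\Delta_rX\|^2+2\|\Delta_{h-r}X\|^2$ over
$r\in(0,h)$ shows that
\begin{equation}\label{point}
\|\Delta_hX\|\leq2h^s[X]_s.
\end{equation}
The deterministic part of the next lemma is classical. It is the angle
estimate of Helson and Szeg\H{o} \cite{HS} for a power weight.

\begin{lem}\label{proj}
For $0<s<1/2$ we have $[\Pi X]_s\leq[X]_s/\cos(\pi s)$.
\end{lem}

\begin{proof}
For a deterministic $f$, the quantity $[f]_s^2$ is a constant multiple
of $\int|\hat f(\zeta)|^2|\zeta|^{2s}d\zeta$. Let
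$f\in C_c^\infty(0,\infty)$ and $g\in C_c^\infty(-\infty,0)$. Then
$\hat f\,\overline{\hat g}$ is the Fourier transform of a function in
$C_c^\infty(0,\infty)$, so it extends analytically to the lower
half-plane, with rapid decay. By Cauchy's theorem, its integral against
$(i\zeta)^{2s}=|\zeta|^{2s}e^{i\pi s\sgn\zeta}$ vanishes. Hence
$$\int\hat f\,\overline{\hat g}\,|\zeta|^{2s}d\zeta
=\int\hat f\,\overline{\hat g}\,|\zeta|^{2s}
\big(1-\cos(\pi s)e^{i\pi s\sgn\zeta}\big)d\zeta.$$
The last factor has modulus $\sin(\pi s)$, so that
$$[f+g]_s^2\geq[f]_s^2-2\sin(\pi s)[f]_s[g]_s+[g]_s^2
\geq\cos^2(\pi s)[f]_s^2.$$
For $s<1/2$, the space $C_c^\infty(\bR\setminus\{0\})$ is dense in
$H^s(\bR)$; see \cite[Chapter 1, Section 11]{LM}. By Fatou's lemma and
translation,
\begin{equation}\label{half}
[1_{(r,\infty)}f]_s\leq[f]_s/\cos(\pi s),\qquad f\in\bL^2(\bR),\ r\in\bR.
\end{equation}

By martingale representation, $X(t)=EX(t)+\int_0^\infty z(t,r)\,dW(r)$
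with a jointly measurable $z$. It\^o's isometry gives
$$[X]_s^2=[EX]_s^2+E\int_0^\infty[z(\cdot,r)]_s^2\,dr,$$
where the last seminorm is taken for fixed $(r,\omega)$. Passing from
$X$ to $\Pi X$ replaces $z(t,r)$ by $1_{\{t>r\}}z(t,r)$. It remains to
apply \eqref{half} to each entry of $z$.
\end{proof}

Here and in Section 4, the constant $A$ enters through the identity
\begin{equation}\label{A}
\pi^2\gamma^2\alpha^aA^{a+2}=4\,\Gamma(a+1)\,\vartheta,
\end{equation}
which follows from \eqref{const}.

\begin{thm}\label{upper}
For every $A'>A$ and all sufficiently small $h$, we have
$D^*(h)\leq h\exp\{A'L^\gamma\}$.
\end{thm}

\begin{proof}
\textbf{Step 1}. Take any data satisfying $(H1)$--$(H3)$, and set
$$V(t):=Y^0(t)-1_{[0,T]}(t)E_tJ(t,Y^0_t),\qquad t\geq0.$$
On $[0,T]$, $V$ is an It\^o process whose coefficients have norm at
most $C$. On $(T,\infty)$ it is the martingale $E_t\xi$. Hence
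\begin{equation}\label{V}
\sup_tE|V(t)|^2\leq C,\qquad
E\int_0^\infty|\Delta_rV(t)|^2dt\leq Cr,\quad0<r\leq1.
\end{equation}
To make sure that all the seminorms below are finite, we work with the
iterates
$$Y^{(0)}:=V,\qquad
Y^{(j+1)}(t):=V(t)+1_{[0,T]}(t)E_tJ(t,Y^{(j)}_t).$$
This iteration is a $\sqrt\kappa$-contraction for the norm
$\sup_t(E|y(t)|^2)^{1/2}$. In that norm the $Y^{(j)}$ are bounded by
$C$ and converge to $Y^0$.

\textbf{Step 2}. Let $\beta\geq1$. Define $X^{(0)}:=0$ and
\begin{gather*}
X^{(j+1)}(t):=e^{\beta t/2}1_{[0,T]}(t)J(t,Y^{(j)}_t),\qquad
\mu^2:=\kappa\int e^{-\beta u}\lambda(du),\\
\omega_j(r)^2:=E\int_0^Te^{\beta t}|\Delta_rY^{(j)}(t)|^2dt.
\end{gather*}
We claim that, with $B:=C\beta e^{\beta T/2}$ and $0<r\leq1$,
\begin{equation}\label{two}
\omega_j(r)\leq\|\Delta_r\Pi X^{(j)}\|+B\sqrt r,\qquad
\|\Delta_rX^{(j+1)}\|\leq\mu\,\omega_j(r)+B\sqrt r.
\end{equation}
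The first inequality follows from \eqref{V}, from
$\|X^{(j)}\|\leq Ce^{\beta T/2}$, and from the identity
$$e^{\beta t/2}\Delta_r(Y^{(j)}-V)(t)
=\Delta_r\Pi X^{(j)}(t)-(1-e^{-\beta r/2})\Pi X^{(j)}(t+r),\qquad t\geq0.$$
In the second, the times $t$ for which exactly one of $t,t+r$ lies in
$[0,T]$ have measure at most $2r$. Their contribution is absorbed in
$B\sqrt r$, and so are those of the change of the weight and of the
time argument of $J$. The change of the path argument contributes at
most the square root of
$$\kappa\int\lambda(du)\,E\int_0^Te^{\beta t}|\Delta_rY^{(j)}(t+u)|^2dt
\leq\mu^2\omega_j(r)^2+Ce^{\beta T}r,$$
where \eqref{V} is used for $t+u>T$. This proves \eqref{two}.

Enlarging $C$ to cover $r>1$, we obtain
$$\|\Delta_rX^{(j+1)}\|\leq\mu\|\Delta_r\Pi X^{(j)}\|+2B\sqrt{r\wedge1},
\qquad r>0.$$
Let $s=1/2-\eps$ with $0<\eps\leq1/4$, and suppose that
$\mu\leq q\sin(\pi\eps)$ for some $q<1$. By Lemma \ref{proj},
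$$[X^{(j+1)}]_s\leq q\,[X^{(j)}]_s+2B\eps^{-1/2}.$$
Consequently $[\Pi X^{(j)}]_s\leq CB(1-q)^{-1}\eps^{-3/2}$ for all $j$.
Insert this into \eqref{point} and the first inequality of \eqref{two},
and let $j\to\infty$. Together with \eqref{theta} and \eqref{V}, this
gives
\begin{equation}\label{free}
D^*(h)\leq C(1-q)^{-2}\beta^2\eps^{-3}\,h\,e^{\beta T+2\eps L}.
\end{equation}

\textbf{Step 3}. Fix $\theta>1$ and choose
$$\beta:=\alpha AL^\gamma/T,\qquad
\eps:=\tfrac12\theta\gamma AL^{-\alpha}.$$
Since $\mu^2\leq\kappa\,\Gamma(a+1)(\beta\delta)^{-a}$ and
$a\gamma=2\alpha$, identity \eqref{A} shows that
$\mu\leq\pi\eps/\theta$. For small $h$ we may thus take
$q=\theta^{-1/2}$. In \eqref{free} we then have
$\beta T+2\eps L=(\alpha+\theta\gamma)AL^\gamma$, and the factor in
front of $h$ grows like a power of $L$. As $\alpha+\gamma=1$, it
suffices to choose $\theta$ close to $1$.
\end{proof}

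\begin{rmk}
If $J=0$, then $Y^0=V$, and \eqref{theta} and \eqref{V} give
$D(h)\leq Ch$. The extra factor in \eqref{main} is therefore caused by
the neutral term.
\end{rmk}

\section{Sharpness of the Constant}
The purpose of this section is to show that $A$ cannot be lowered. We
first prescribe a solution and then find an equation for it by
Lipschitz extension.

Fix $A'\in(0,A)$. Within this section constants may depend on $A'$, but
not on $h$, and $h$ is small. Choose $x_0\geq1$ with
$e^{-x_0}\leq\delta/4$. For $r,t\in[0,T]$, put
\begin{gather*}
g(r):=\frac{A'}2\Big(1-\frac rT\Big)^\alpha,\qquad
\phi(r,x):=g(r)x^\gamma,\qquad
x(v):=\min\Big\{L,\max\Big\{x_0,\log\frac1{|v|}\Big\}\Big\},\\
k_t(r):=e^{\phi(r,x(t-r))}-e^{\phi(r,x_0)}.
\end{gather*}
Then $k_t\geq0$, and $k_t(r)=0$ if $|t-r|\geq\delta/4$. Since
$e^{2\phi(r,x)}\leq Ce^{x/2}$, we also have $\|k_t\|_2\leq C$.

\begin{lem}\label{kernel}
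For each $\eta>0$ there is $x_*>x_0$, independent of $h$, with the
following property. Let $0\leq s<t\leq T$, $\rho:=t-s$, $x:=x(\rho)$
and $\Phi:=\max\{\phi(t,x),1\}$. If $x\geq x_*$, then
$$\|k_t-k_s\|_2^2\leq(1+\eta)\,\pi^2\rho\,
\big(\gamma\Phi e^{\Phi}/x\big)^2.$$
\end{lem}

\begin{proof}
Substitute $r=t-\rho z$, and set
$$b(z):=\log^2\Big|\frac z{z-1}\Big|,\qquad
m(z):=\max\big\{\big|\log|z|\big|,\big|\log|z-1|\big|\big\}.$$
The function $\pi^{-1}\log|z/(z-1)|$ is the Hilbert transform of
$1_{[0,1]}$, so $\int b\,dz=\pi^2$. Also $\int be^{m/2}dz<\infty$.

Truncation is $1$-Lipschitz. Hence $x(t-r)$ and $x(s-r)$ lie within
$m(z)$ of $x$, and they differ by at most $\sqrt{b(z)}$. By the mean
value theorem,
$$|k_t(r)-k_s(r)|\leq\sqrt{b(z)}\,Q,\qquad
Q:=\gamma g(r)y^{-\alpha}e^{g(r)y^\gamma},$$
for some $y\geq1$ with $|y-x|\leq m=m(z)$. Below, $o(1)$ refers to
$x\to\infty$ and is uniform in all other variables.

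Suppose first that $m\leq x/2$. Since $\rho\leq e^{-x}$, we have
$|r-t|\leq e^{-x/2}$. As $g$ is $\alpha$-H\"older,
$g(r)x^\gamma\leq\Phi+o(1)$. Moreover,
$y^\gamma\leq x^\gamma+x^{-\alpha}m$ and
$y^{-\alpha}\leq x^{-\alpha}e^{2m/x}$. Therefore
$$Q\leq(1+o(1))\big(\gamma\Phi e^\Phi/x\big)e^{Cx^{-\alpha}m}.$$
By dominated convergence, these $z$ contribute at most
$(1+o(1))\pi^2\rho(\gamma\Phi e^\Phi/x)^2$ to $\|k_t-k_s\|_2^2$.

If $m>x/2$, then $y\leq3m$ and $Q\leq Ce^{m/8}$. These $z$ contribute
at most $C\rho e^{-x/8}\int be^{m/2}dz=o(1)\rho x^{-2}$, which is
negligible because $\Phi\geq1$.
\end{proof}

Choose $\eta\in(0,1/2)$ so small that
$$\kappa':=\kappa\,\frac{1+\eta}{(1-\eta)^2}\Big(\frac{A'}A\Big)^{a+2}<\kappa.$$
For fixed $h$, the function $k_t(r)$ is Lipschitz in $t$, uniformly in
$r$. So there is $\rho_1\in(0,h)$ such that
$\|k_t-k_s\|_2^2\leq|t-s|$ whenever $|t-s|\leq\rho_1$.

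Divide $(0,T]$ into $\lceil4T/\delta\rceil$ equal \emph{blocks}, and
subdivide the blocks into \emph{cells} $I_1,\dots,I_N$ of length at
most $\eta\rho_1/2$. Let $\eps_i$ be the sign of the increment over
$I_i$ of the first component $W^1$ of $W$. Define $v$, $X$ and $Y$, with
values in $\bR^N$, by
$$v_i(t):=|I_i|^{-1/2}\int_{I_i}k_t(r)\,dr,\qquad
X_i(t):=\eps_iv_i(t),\qquad
Y_i(t):=E_t[\eps_i]\,v_i(t\wedge T).$$
After discarding a null set, $E_t[\eps_i]$ equals $0$ to the left of
$I_i$ and $\eps_i$ to the right of it, for every $\omega$.

\begin{lem}\label{sep}
For all $s,t\in[0,T]$ and all $\omega,\omega'$,
$$|v(t)-v(s)|^2\leq C|t-s|+\kappa'\|Y_t(\omega)-Y_s(\omega')\|_\lambda^2.$$
\end{lem}

\begin{proof}
Let $s<t$, use the notation of Lemma \ref{kernel}, and assume
$L\geq x_*$. By Bessel's inequality, $|v(t)-v(s)|\leq\|k_t-k_s\|_2$.
Let $\Phi_0\geq1$ be a constant, to be chosen below. The term $C\rho$
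alone suffices if $\rho\leq\rho_1$. It suffices if $x<x_*$, since then
$\rho>e^{-x_*}$. By Lemma \ref{kernel}, it also suffices if $x\geq x_*$
and $\Phi\leq\Phi_0$. We may thus assume that $\rho>\rho_1$,
$x\geq x_*$ and $\Phi=\phi(t,x)>\Phi_0$.

Let $0\leq u\leq\delta\wedge(T-t)$. The cells contained in $[s+u,t+u]$
have total length at least $(1-\eta)\rho$. For each of them,
$Y_i(s+u,\omega')=0$ and $|Y_i(t+u,\omega)|=v_i(t+u)$. On these cells
$g(r)\geq g(t+u)$ and $x(t+u-r)\geq x$. Hence, with
$C_0:=e^{\phi(0,x_0)}$,
$$|Y(t+u,\omega)-Y(s+u,\omega')|^2\geq
(1-\eta)\rho\,\big(e^{\phi(t+u,x)}-C_0\big)_+^2.$$
Integrate against $\lambda$ and substitute $u=(T-t)y/\Phi$. This gives
$$\|Y_t(\omega)-Y_s(\omega')\|_\lambda^2\geq(1-\eta)\rho
\Big(\frac{T-t}{\delta\Phi}\Big)^a\int_0^{\Phi(1\wedge\frac\delta T)}
\big(e^{\Phi(1-y/\Phi)^\alpha}-C_0\big)_+^2\,ay^{a-1}dy.$$
After division by $e^{2\Phi}$, the integrand tends to
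$e^{-2\alpha y}ay^{a-1}$ as $\Phi\to\infty$. By Fatou's lemma we can
choose $\Phi_0$ so that the integral is at least
$(1-\eta)\Gamma(a+1)(2\alpha)^{-a}e^{2\Phi}$. Now
$(2\Phi)^{a+2}=(A')^{a+2}(1-t/T)^ax^2$. Together with \eqref{A}, this
yields
$$\kappa\|Y_t(\omega)-Y_s(\omega')\|_\lambda^2\geq(1-\eta)^2
\Big(\frac A{A'}\Big)^{a+2}\pi^2\rho\,\big(\gamma\Phi e^\Phi/x\big)^2.$$
Comparison with Lemma \ref{kernel} completes the proof.
\end{proof}

We shall use Kirszbraun's theorem \cite{Ki,Va}: a Lipschitz map from a
subset of a Hilbert space into a Hilbert space extends to the whole
space with the same Lipschitz constant.

\begin{thm}\label{lower}
Let $A''<A$. For every sufficiently small $h$ there are a dimension
$n$, a bounded deterministic $J$ and a bounded $\sF_T$-measurable $\xi$
such that $(H1)$--$(H3)$ hold with $F=0$, and
$D(h)\geq h\exp\{A''L^\gamma\}$. Consequently, \eqref{main} holds.
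\end{thm}

\begin{proof}
Carry out the construction above with $A'\in(A'',A)$.

\textbf{Step 1}. By Lemma \ref{sep}, the map
$(\sqrt C\,1_{[0,t]},\sqrt{\kappa'}\,Y_t(\omega))\mapsto v(t)$ is
$1$-Lipschitz on a subset of $\bL^2(0,T)\oplus\bL^2(\lambda;\bR^N)$.
Extend it, and compose the extension with the projection onto a
centered ball of radius $C_1\geq\sup_t|v(t)|$, where $C_1$ is
independent of $h$. We get a deterministic $J^*$ with $|J^*|\leq C_1$
and
$$|J^*(t,\vf)-J^*(s,\psi)|^2\leq C|t-s|+\kappa'\|\vf-\psi\|_\lambda^2,
\qquad J^*(t,Y_t)=v(t).$$

\textbf{Step 2}. We add components from which a deterministic
functional can recover the signs. Choose $R>0$ with
$\kappa'+4C_1^2/R^2\leq\kappa$. For each block $B$, take a Euclidean
space with an orthonormal basis $\{e_\sigma\}$ indexed by the possible
values $\sigma$ of $\eps^B:=(\eps_i)_{I_i\subset B}$. In the direct sum
of these spaces, set
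$$\xi':=(Re_{\eps^B})_B,\qquad Y'(t):=E_t\xi'.$$
Note that $|\xi'|^2=R^2\lceil4T/\delta\rceil$ does not depend on $h$.

Let $I_i\subset B$. The map $Re_\sigma\mapsto\sigma_i$ is
$(\sqrt2/R)$-Lipschitz, and we extend it to a map into $[-1,1]$ with
the same constant. For a path $\vf'$, let $\chi_i(\vf')$ be the value
of this extension at the $\lambda$-average over $[\delta/2,\delta]$ of
the $B$-component of $\vf'$. Since $\lambda([\delta/2,\delta])\geq1/2$,
the functional $\chi_i$ is $(2/R)$-Lipschitz. If $v_i(t)\neq0$, then
$I_i$ begins before $t+\delta/4$. Thus $B$ ends before $t+\delta/2$,
and $\chi_i(Y'_t)=\eps_i$. Define
$$J\big(t,(\vf,\vf')\big):=
\Big(\big(\chi_i(\vf')J^*_i(t,\vf)\big)_{i\leq N},\,0\Big),
\qquad\xi:=(X(T),\xi').$$
This functional is $\sqrt{\kappa'}$-Lipschitz in $\vf$ and
$(2C_1/R)$-Lipschitz in $\vf'$. So $(H1)$ and $(H3)$ hold with a
constant independent of $h$ in place of $K$.

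The process $\mathbf Y:=(Y,Y')$ satisfies $J(t,\mathbf Y_t)=(X(t),0)$
on $[0,T]$, and it equals $\xi$ from time $T$ on. Hence, for every
shift, \eqref{equ} reduces to
$$Y^h(t)=(0,Y'(t))+E_tJ(t,Y^h_{t+h}),\qquad t\in[0,T].$$
Since $E_tX(t)=Y(t)$, uniqueness gives $Y^0=\mathbf Y$.

\textbf{Step 3}. At $t=h$, the last equation implies
$$Y^h(h)-Y^0(h)=E_h\big[J(h,Y^h_{2h})-J(2h,Y^0_{2h})\big]
+\big(E_h[X(2h)-X(h)],0\big).$$
It follows that
\begin{equation}\label{resid}
\big(E\big|E_h[X(2h)-X(h)]\big|^2\big)^{1/2}\leq2\sqrt{D(h)}+C\sqrt h.
\end{equation}
For $0<r\leq h/2$ we have $x(h-r)=L$, $x(2h-r)\leq L-\log(3/2)$ and
$g(r)=A'/2-O(h)$. Therefore
$$k_h(r)-k_{2h}(r)\geq cL^{-\alpha}e^{A'L^\gamma/2}.$$
The cells contained in $(0,h/2]$ have total length at least $h/4$, and
their signs are $\sF_h$-measurable. So the left side of \eqref{resid}
is at least $c\sqrt h\,L^{-\alpha}e^{A'L^\gamma/2}$. For small $h$ this
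gives $D(h)\geq chL^{-2\alpha}e^{A'L^\gamma}$. The rescaling of Remark
\ref{scale} changes only $c$, and $A'>A''$, so the lower bound follows.
With Theorem \ref{upper} we obtain \eqref{main}.
\end{proof}

\section{Scalar Equations}
The example of Section 4 uses a separate coordinate for each sign. Here
we take $n=1$, $F=0$ and $\xi=0$, and give a different construction. It
consists of a chain of short time windows, in each of which the neutral
term reads the path in the window that follows it.

\subsection{Two lemmas}
Fix a window length $\ell>0$. Let $\sC(H,\tau)$ be the set of functions
$x:\bR\to\bR$ which vanish outside $[0,\ell]$ and satisfy
$$|x(t)-x(s)|^2\leq H\min\{|t-s|,\tau\},\qquad s,t\in\bR.$$
In particular, $|x|^2\leq H\tau$.

\begin{defn}
A set $\sY$ of square integrable functions vanishing outside $[0,\ell]$
is a \emph{$(Q,\tau)$-clock} if
$$\|y(\cdot+r)-y'\|_2^2\geq Q\min\{|r|,\tau\}\qquad
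\text{for all } y,y'\in\sY\text{ and }|r|\leq\ell/8.$$
\end{defn}

Thus a translate of a member of a clock reveals the amount of
translation. Part (ii) of the next lemma says that conditioning
produces a clock which is better, by a factor $M^2$, than the H\"older
bound suggests.

\begin{lem}\label{amp}
There are absolute constants $c_0\in(0,1)$ and $M_0\geq3$ with the
following property. Let $M\geq M_0$ be an integer, let $H>0$, and let
$\ell/\tau$ be an integer power of $4$ which is at least $4^M$. Then
there are finitely many distinct times $u_i\in(0,\ell]$, a finitely
valued function $\sigma$ of independent standard normal variables
$\zeta_i$, and functions $m,X_\sigma,\widehat X_\sigma\in\sC(H,\tau)$,
the last two indexed by the values of $\sigma$, such that:

\emph{(i)} $\{m\}$ is a $(c_0\ell H,\tau)$-clock;

\emph{(ii)} with probability at least $1-\exp(-c_04^M)$, the path of
$$V(t):=E[X_\sigma(t)\mid\zeta_i:u_i\leq t]$$
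belongs to a deterministic $(c_0\ell M^2H,4^{-M}\tau)$-clock;

\emph{(iii)} for all values $\sigma,\sigma'$ and all $|t-s|\leq\ell/8$,
$$c_0\ell\,|X_\sigma(t)-X_{\sigma'}(s)|^2\leq
\|\widehat X_\sigma(\cdot+t)-\widehat X_{\sigma'}(\cdot+s)\|_2^2.$$
\end{lem}

\begin{proof}
All constants in this proof are absolute. By rescaling time and
amplitude, we may assume that $\tau=1$ and $\ell=4\nu$, with an integer
$\nu\geq4^{M-1}$, and we may take for $H$ a convenient absolute
constant. Membership in $\sC(H,1)$ will always come from the following
observation. If $|f_j|\leq2^{-j/2}$ and $f_j$ has Lipschitz constant at
most $2\pi2^{j/2}$, then
$\sum_{j\geq0}|f_j(t)-f_j(s)|\leq C(|t-s|\wedge1)^{1/2}$.

\textbf{Step 1}. Let
$\psi(t):=1_{[0,1]}(t)\sum_{j\geq1}2^{-j/2}\sin(2\pi2^jt)$. For
$0<r\leq1/4$, orthogonality gives
$$\int_0^{1/2}|\Delta_r\psi|^2dt=\sum_{j\geq1}2^{-j}\sin^2(\pi2^jr)\geq r,$$
as one sees from the term with $1/4<2^jr\leq1/2$. On $[1/4,1]$ the
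function $r\mapsto\|\Delta_r\psi\|_2$ is continuous and positive. Hence
$\|\Delta_r\psi\|_2^2\geq c|r|$ for $|r|\leq1$.

Choose signs $b_0,\dots,b_{\nu-1}$ with $|\sum_ib_ib_{i+q}|\leq\nu/2$
for all $q\geq1$. Such signs exist if $M_0$ is large. Indeed, for
random signs and fixed $q$ the products $b_ib_{i+q}$ are independent,
so by Hoeffding's inequality each condition fails with probability at
most $2e^{-\nu/8}$. Put
$$m:=\sum_{i=0}^{\nu-1}b_i\,\psi(\cdot-2i).$$
For $|r|\leq1$ we have $\|\Delta_rm\|_2^2=\nu\|\Delta_r\psi\|_2^2$. For
$|r|\geq1$, at most one lag $q$ contributes to
$\langle m(\cdot+r),m\rangle$, and this lag is nonzero. The inner
product is then at most $\nu\|\psi\|_2^2/2=\|m\|_2^2/2$. Thus
\begin{equation}\label{marker}
\|\Delta_rm\|_2^2\geq c\nu(|r|\wedge1),\qquad r\in\bR,
\end{equation}
which is (i). Note also that, if $v,v'$ vanish outside $[3\nu,4\nu]$
and $|r|\leq\nu/2$, then
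\begin{equation}\label{split}
\|(m+v)(\cdot+r)-(m+v')\|_2^2=\|\Delta_rm\|_2^2+\|v(\cdot+r)-v'\|_2^2.
\end{equation}

\textbf{Step 2}. Let $\rho:=2^{-M}$ and $u_i:=3\nu+i\rho$, and attach
$\zeta_i$ to $u_i$ for $1\leq i\leq\nu2^M$. For $0\leq j<M$, let
$\sD_j$ be the partition of $(3\nu,4\nu]$ into left-open intervals of
length $2^{-j}$. For each such interval $I$, let $\Lambda_I$ be the
symmetric tent function of height one on $I$. Define
$$\sigma_I:=\sgn\sum_{u_i\in I}\zeta_i,\qquad\sigma:=(\sigma_I)_I,\qquad
X_\sigma:=m+\sum_I|I|^{1/2}\sigma_I\Lambda_I.$$
Then $V-m$ is affine on each $(u_{i-1},u_i)$, and its jump at $u_i$ is
$$\fd_i=\sum_{I\ni u_i}|I|^{1/2}\Lambda_I(u_i)\,\fd_{I,i},\qquad
\fd_{I,i}:=E[\sigma_I|\zeta_1,\dots,\zeta_i]
-E[\sigma_I|\zeta_1,\dots,\zeta_{i-1}].$$

Fix $I_0\in\sD_0$, and put
$S:=(\sum_{u_i\in I_0}\fd_i^2)^{1/2}$ and
$R:=(\rho\sum_{u_i\in I_0}\zeta_i^2)^{1/2}$. Then $ER^2=1$ and
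$ER^4\leq3$. Since $\sum_iE\fd_{I,i}^2\leq1$, Minkowski's inequality
over the $M$ levels gives $ES^2\leq M^2$. For $u_i\in I$ we have
$$E[\fd_{I,i}\zeta_i]=E[\sigma_I\zeta_i]=\Big(\frac{2\rho}{\pi|I|}\Big)^{1/2}.$$
Also $\rho\sum_i\Lambda_I(u_i)=|I|/2$. By the Cauchy--Schwarz and
H\"older inequalities,
$$\frac M{\sqrt{2\pi}}=\sqrt\rho\sum_{u_i\in I_0}E[\fd_i\zeta_i]
\leq E[SR]\leq\frac M4+3^{1/4}M\,\bP(S>M/4)^{1/4}.$$
So $\bP(S>M/4)\geq p_0$ for an absolute $p_0>0$. These events are
independent for the $\nu$ choices of $I_0$. By Hoeffding's inequality,
with probability at least $1-e^{-p_0^2\nu/2}$,
\begin{equation}\label{jumps}
\sum_i\fd_i^2\geq p_0\nu M^2/32.
\end{equation}

Let $\sY$ consist of all $m+v$, where $v$ vanishes outside
$[3\nu,4\nu]$, is affine on each $(u_{i-1},u_i)$, and has jumps $\fd_i$
satisfying \eqref{jumps}. We check that $\sY$ is a clock; by symmetry,
it is enough to consider $r>0$. Let $m+v,m+v'\in\sY$ and $r\leq\rho/2$.
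The function $v(\cdot+r)-v'$ is affine on $(u_{i-1},u_i-r)$ and on
$(u_i-r,u_i)$, and it jumps by $\fd_i$ at $u_i-r$. Both intervals have
length at least $r$. Every affine $f$ satisfies
$\int_0^rf^2\geq rf(0)^2/4$, so
$$\|v(\cdot+r)-v'\|_2^2\geq\frac r8\sum_i\fd_i^2\geq c\nu M^2r.$$
If $\rho/2\leq r\leq\nu/2$, then \eqref{marker} gives
$\|\Delta_rm\|_2^2\geq c\nu2^{-M}\geq c'\nu M^24^{-M}$. In view of
\eqref{split}, this proves (ii).

\textbf{Step 3}. We encode $\sigma$ by Gilbert's greedy argument
\cite{Gi}. Among the words of length $q$ over the alphabet
$\{1/16,2/16,\dots,1\}$, a Hamming ball of radius $q/2$ contains at
most $2^q16^{q/2}=8^q$. So there are $2^q$ words, any two of which
differ in more than half of the positions. For each $j$, take
$q=\nu2^j$, and assign such a word $(c_I)_{I\in\sD_j}$ injectively to
each sign vector $(\sigma_I)_{I\in\sD_j}$. Set
$$\widehat X_\sigma(t):=m(t)+\sum_{j<M}\sum_{I\in\sD_j}
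|I|^{1/2}c_I\,1_I(t)\sin(2\pi2^jt).$$

Let $j$ be the smallest level at which $\sigma$ and $\sigma'$ differ.
Then $\sup|X_\sigma-X_{\sigma'}|\leq C2^{-j/2}$. Test
$\widehat X_\sigma-\widehat X_{\sigma'}$ against the normalized Haar
function of $I\in\sD_j$. The terms of smaller level cancel, and those
of larger level have mean zero on each half of $I$. The result is
therefore $\frac2\pi|I|(c_I-c'_I)$. By Bessel's inequality,
\begin{equation}\label{code}
\|\widehat X_\sigma-\widehat X_{\sigma'}\|_2^2\geq c\nu2^{-j}
\geq c'\nu\sup|X_\sigma-X_{\sigma'}|^2.
\end{equation}

Now let $r:=t-s$ with $|r|\leq\nu/2$, and put
$\varrho:=\|\widehat X_\sigma(\cdot+r)-\widehat X_{\sigma'}\|_2$. By
\eqref{marker} and \eqref{split}, $\nu(|r|\wedge1)\leq C\varrho^2$. The
H\"older bound then gives $\|\Delta_r\widehat X_\sigma\|_2\leq C\varrho$,
and so $\|\widehat X_\sigma-\widehat X_{\sigma'}\|_2\leq C\varrho$.
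Using \eqref{code}, we conclude that
$$\nu|X_\sigma(t)-X_{\sigma'}(s)|^2\leq C\nu(|r|\wedge1)
+2\nu\sup|X_\sigma-X_{\sigma'}|^2\leq C\varrho^2,$$
which is (iii).
\end{proof}

From now on let $6\ell\leq\delta$ and $w:=\kappa\ell^{a-1}\delta^{-a}$.
Then $w\ell\leq1$, and $w\,du\leq\kappa\lambda(du)$ on $[2\ell,6\ell]$.

\begin{lem}\label{transfer}
Let $\{(x_\iota,y_\iota)\}$ be a nonempty family of pairs of square
integrable functions vanishing outside $[0,\ell]$. Suppose that
$|x_\iota|\leq\sqrt\ell/8$ and that, for all $\iota,\iota'$ and
$|t-s|\leq\ell/8$,
\begin{equation}\label{hyp}
|x_\iota(t)-x_{\iota'}(s)|^2\leq
w\,\|y_\iota(\cdot+t)-y_{\iota'}(\cdot+s)\|_2^2.
\end{equation}
Then there is a deterministic $J^*:\bR\times\bL^2(\lambda;\bR)\to\bR$
satisfying $(H1)$ with $K=1$ such that
$$J^*(t,\vf)=x_\iota(t)\quad\text{whenever}\quad
\vf=y_\iota(t+\cdot-4\ell)\text{ on }[2\ell,6\ell].$$
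Moreover, $|J^*|\leq\sqrt\ell/8$, $J^*$ vanishes for
$t\notin(-\ell/2,3\ell/2)$, and it depends on $\vf$ only through the
restriction to $[2\ell,6\ell]$.
\end{lem}

\begin{proof}
For $s\in[-\ell/2,3\ell/2]$, the function
$\vf_{\iota,s}:=y_\iota(s+\cdot-4\ell)$ vanishes outside
$[2\ell,6\ell]$. Following McShane \cite{Mc}, consider
$$\inf_{\iota,\ s\in[-\ell/2,3\ell/2]}\Big\{x_\iota(s)+|t-s|^{1/2}
+\sqrt w\,\|\vf-\vf_{\iota,s}\|_{\bL^2(2\ell,6\ell)}\Big\}.$$
This function of $(t,\vf)$ satisfies $(H1)$ with $K=1$. At
$(s,\vf_{\iota,s})$ it equals $x_\iota(s)$: for time differences up to
$\ell/8$ use \eqref{hyp}, and for larger ones use
$\sqrt\ell/4\leq\sqrt{\ell/8}$. To obtain $J^*$, truncate it at the
levels $\pm(\sqrt\ell/8-\mathrm{dist}(t,[0,\ell])^{1/2})_+$. This
preserves $(H1)$ and the prescribed values.
\end{proof}

\subsection{The lower bound}
\begin{thm}\label{scalar}
Let $n=1$, $F=0$, $\xi=0$ and $p\in\{1,2\}$. There is an absolute
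constant $c_1>0$ such that, for every sufficiently small $h$, some
bounded $J$ satisfying $(H1)$ and $(H3)$ gives
$$D(h)\geq h\exp\big\{c_1(\vartheta L^p)^{1/(a+p)}\big\}.$$
If $p=1$, then $J$ can be chosen adapted.
\end{thm}

\begin{proof}
\textbf{Step 1}. Let $N$ be the largest even integer not exceeding
$\frac{c_0}{15}(\vartheta L^p)^{1/(a+p)}$. For $0\leq k\leq N$, put
\begin{gather*}
\ell:=\frac T{5N},\qquad M:=\Big\lfloor\frac L{4N+4}\Big\rfloor,\qquad
t_k:=T-4\ell(k+1),\\
H_k:=(c_0w\ell M^p)^k,\qquad\tau_k:=\ell4^{-M(k+1)}.
\end{gather*}
Both $N$ and $M$ grow like positive powers of $L$. For small $h$ we
thus have $N\geq6$, $M\geq M_0$, $6\ell\leq\delta$ and $M\geq L/(5N)$.
Since $w\ell=\vartheta(5N)^{-a}$, it follows that
$$c_0w\ell M^p\geq c_0\vartheta L^p(5N)^{-a-p}\geq3.$$
Therefore, for small $h$,
\begin{equation}\label{par}
H_N\geq3^N,\qquad\tau_N\geq\ell\sqrt h\geq h,\qquad
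H_k\tau_k\leq\ell4^{-M}\leq\ell/64.
\end{equation}

The $k$th window is $[t_k,t_k+\ell]$, so a larger index means an
earlier window. The enlarged windows
$O_k:=(t_k-\ell/2,t_k+3\ell/2)$ are disjoint subsets of $(0,T)$. We say
that the variables of Lemma \ref{amp} are \emph{placed in window $k$}
if
$$\zeta_i=\eta^{-1/2}\big(W^1(t_k+u_i)-W^1(t_k+u_i-\eta)\big).$$
We take $\eta>0$ so small that all the intervals of length $\eta$ used
in this way are disjoint, and their union $\mathscr N$ has measure at
most $\exp(-c_04^M)$.

\textbf{Step 2}. We define random functions $x_k,y_k$ and functionals
$J_k$ for $0\leq k\leq N$.

If $p=2$, apply Lemma \ref{amp} with $(H_k,\tau_k)$ for each $k<N$.
Place its variables in window $k$, and set $x_k:=X_\sigma$ and
$y_k:=V$.

If $p=1$, apply it with $(H_k,\tau_k)$ for each even $k<N$. Place its
variables in window $k+1$, and set
$$x_k=y_k:=\widehat X_\sigma,\qquad
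x_{k+1}:=\sqrt{c_0w\ell}\,X_\sigma,\qquad
y_{k+1}:=\sqrt{c_0w\ell}\,V.$$

In both cases, let $x_N=y_N$ be the function $m\in\sC(H_N,\tau_N)$ of
Lemma \ref{amp}. By \eqref{par}, all these functions are bounded by
$\sqrt\ell/8$. Let $\Omega_0$ be the event that every $V$ lies in its
clock. Its complement has probability at most $N\exp(-c_04^M)$.

Put $J_0(t,\vf):=x_0(t)$, which satisfies $(H1)$ with $K=1$ because
$H_0=1$. Next let $k\geq1$, with $k$ even if $p=1$. Then
$x_k\in\sC(H_k,\tau_k)$, and on $\Omega_0$ the function $y_{k-1}$ lies
in a deterministic $(H_k/w,\tau_k)$-clock $\sY$. For each of the
finitely many values of $x_k$, the pairs $(x_k,y)$, $y\in\sY$, satisfy
\eqref{hyp}. Lemma \ref{transfer} gives a functional $J_k$, which
depends on $\omega$ only through $x_k$. Finally, let $p=1$ and let $k$
be odd. By Lemma \ref{amp}(iii), the possible values of the pair
$(x_k,y_{k-1})$ satisfy \eqref{hyp}, and Lemma \ref{transfer} gives a
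deterministic $J_k$. Define
$$J(t,\vf):=\sum_kJ_k(t-t_k,\vf),\qquad
\widetilde X(t):=\sum_kx_k(t-t_k),\qquad
\widetilde Y(t):=\sum_ky_k(t-t_k).$$

The summands of $J$ have disjoint supports in time, so $J$ satisfies
$(H1)$ with $K=2$. It vanishes at $t=0$ and $t=T$. If $p=1$, each
random $J_k$ is determined by the end of window $k+1$, which precedes
$O_k$. Thus $J$ is adapted in this case.

The process $\widetilde Y$ is adapted in both cases. For $t\in O_k$ with
$k\geq1$, the interval $[t+2\ell,t+6\ell]$ meets only window $k-1$.
Hence
\begin{equation}\label{approx}
J(t,\widetilde Y_t)=\widetilde X(t)\ \text{ on }\Omega_0,\ t\in[0,T];
\qquad E_t\widetilde X(t)=\widetilde Y(t)\ \text{ for }t\notin\mathscr N.
\end{equation}

\textbf{Step 3}. For adapted square integrable processes on $[0,T]$,
extended by zero, let $\sT^hy(t):=E_tJ(t,y_{t+h})$. This map is a
$\sqrt\kappa$-contraction for $\|\cdot\|$. Since $J(T,\cdot)=0$, its
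fixed point is $Y^h$. The same holds for the shift $0$.

Put $\eps_0:=\sqrt N\exp(-c_04^M/2)$, and note that $\eps_0=o(h)$. By
\eqref{approx}, $\|\sT^0\widetilde Y-\widetilde Y\|\leq C\eps_0$, and
hence $\|\widetilde Y-Y^0\|\leq C\eps_0$. Therefore
\begin{equation}\label{up}
\begin{split}
\|\sT^h\widetilde Y-\sT^0\widetilde Y\|
&\leq\|\widetilde Y-Y^h\|+\|Y^h-Y^0\|+\|Y^0-\widetilde Y\|\\
&\leq2\|Y^h-Y^0\|+C\eps_0.
\end{split}
\end{equation}
On the other hand, for $t\in O_N$, \eqref{approx} and $(H1)$ show that
on $\Omega_0$
$$\big|J(t,\widetilde Y_{t+h})-J(t,\widetilde Y_t)-\Delta_hm(t-t_N)\big|
\leq2\sqrt h.$$
The function $\Delta_hm(\cdot-t_N)$ is deterministic and supported in
$O_N$. By Lemma \ref{amp}(i) and \eqref{par},
$$\|\sT^h\widetilde Y-\sT^0\widetilde Y\|\geq
\sqrt{c_0\ell\,3^Nh}-3\sqrt{\ell h}-C\eps_0.$$
Together with \eqref{up}, this gives for small $h$
\begin{equation}\label{final}
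T\,D(h)\geq\|Y^h-Y^0\|^2\geq h\,2^N.
\end{equation}
After the rescaling of Remark \ref{scale}, the theorem follows with
$c_1=c_0/30$.
\end{proof}

The examples for different $h$ can be put into one equation.

\begin{cor}\label{single}
Let $n=1$, $F=0$, $\xi=0$ and $p\in\{1,2\}$, and let $\eps(h)>0$ tend
to zero as $h\to0$. There is a bounded $J$ satisfying $(H1)$ and
$(H3)$, adapted if $p=1$, such that
$$D(h)\geq h\exp\big\{\eps(h)L^{p/(a+p)}\big\}$$
along a sequence $h\to0$.
\end{cor}

\begin{proof}
For $j\geq1$, carry out the preceding construction, before rescaling,
on the interval $S_j:=[2^{-j}T,2^{1-j}T]$ in place of $[0,T]$, with a
shift $h_j\leq1/j$. Let $J$ be the sum of the resulting functionals.
Its pieces have disjoint supports in time, so $(H1)$ still holds with
$K=2$, and $J$ vanishes at $t=0$ and $t=T$.

For $t\in S_j$ and $h\in\{0,h_j\}$, the value $J(t,y_{t+h})$ depends
only on the restriction of $y$ to $S_j$. Indeed, in the notation of the
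preceding proof, $h\leq\ell/8$, and no time beyond
$t_1+3\ell/2+h+6\ell<T$ is read. Step 3 therefore applies to the
restrictions of $Y^0$ and $Y^{h_j}$ to $S_j$. By \eqref{final}, after
one common rescaling,
$$D(h_j)\geq h_j\exp\big\{c_j\log^{p/(a+p)}(1/h_j)\big\}$$
provided $h_j$ is small enough, where $c_j>0$ does not depend on $h_j$.
It remains to choose $h_j$ so small that also $\eps(h_j)\leq c_j$.
\end{proof}

\begin{rmk}
With $p=2$, Corollary \ref{single} shows that $O(L^\gamma)$ in Theorem
\ref{upper} cannot be replaced by any prescribed $o(L^\gamma)$, even
for scalar equations and with a constant depending on the equation.
With $p=1$ and $\eps(h)=1/\log L$, it gives one scalar equation with
adapted $J$ for which $D(h)=O(hL^q)$ fails for every $q$.

Some questions in a fixed dimension are not settled here. We do not
know whether the constant $A$ can be attained with $n$ fixed. For
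adapted $J$ and $n=1$, we have only located the optimal power of $L$
between $1/(a+1)$ and $2/(a+2)$. For deterministic $J$ and fixed $n$,
we have not excluded the order $h$.
\end{rmk}

\end{document}
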